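# A SHORT PROOF OF THE TWO-LAYER ORACLE PROPERTY FOR HIGH-DIMENSIONAL STRATIFIED MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized K-regression sorts strata into latent groups and fits a sparse linear model in each group. The main result of Huang, Jiao, Wang, Yan and Zhu (2023) is that the estimator based on the true groups and supports is, with probability tending to one, a local minimizer of the K-regression criterion. We give a short, self-contained proof in their setting: sub-Gaussian errors, groups of comparable size, and their conditions on the design, dimension, signal and penalty. It rests on three elementary inequalities. They also yield the convergence rate, uniqueness of the local minimizer in an explicit neighborhood of the truth and, for independent homoscedastic errors under their stronger penalty and sparsity conditions, asymptotic normality. One growth condition of the original theorem is not needed. An example shows that the conclusion does not extend to all local minimizers, as the wording of that theorem might suggest.

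*Key words and phrases:* Folded concave penalty, K-regression, latent groups, local minimizer, oracle property.

## 1. Introduction

Data pooled from several regions, periods or sources fall into strata, and many strata may obey the same regression law. Huang et al. (2023) estimate the resulting groups and their sparse coefficients jointly, by combining a k-means loss with a concave penalty such as the SCAD (Fan and Li (2001)) or the MCP (Zhang (2010)). Their theory has two layers. When the groups are known, their Theorems 1 and 2 provide a sparse, consistent and asymptotically normal local minimizer. Their main result, Theorem 3, carries this oracle estimator over to unknown groups.

Each layer has an established proof. For the first, Fan and Lv (2011), who treat generalized linear models, locate an optimizer by a Taylor expansion on a sphere. They then verify a separate characterization of local optimizers, using a bound on the cross-products of active and inactive covariates, and expand the estimating equation to obtain normality. Shorter arguments exist for the SCAD when it is flat at the active coefficients (Kim, Choi and Oh (2008); Shin and Park (2026)), but these cover neither the general penalty nor latent groups. For the second layer, Bonhomme and Manresa (2015) and Nishi (2025), who allow dependent data, dominate the misclassification indicators near the truth and control the dominating variables by several tail bounds. Zhu, Jin and Han (2026) study a different estimator for sparse grouped models, under conditions of the Fan–Lv type. The proofs of Huang et al. (2023) are in an online supplement that we have not seen, so our comparison of methods is with the works just cited.

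The proof given here measures errors through fitted values and uses three inequalities. First, we compare the penalized estimator with the least squares estimator on the true support. This one deterministic bound gives both the rate and the normal limit, and replaces both expansions. Second, the Cauchy–Schwarz inequality shows that, throughout a fixed region, shrinking an inactive coefficient lowers the criterion. No cross-product estimate or characterization theorem is needed. Third, Hölder's inequality and one union bound assign every stratum correctly, uniformly over a second fixed region. The condition $N_{\min}\gg n^{5/6}q^{1/2}$ of Huang et al. (2023), from which they derive $K=o(n^{1/6})$, never enters.

The individual devices are classical. Solving the problem on the true support first is used by Fan and Lv (2011) and Loh and Wainwright (2017). The first bound is a variant of the "basic inequality" (Bühlmann and van de Geer (2011)). The argument from the sign of a derivative is that of Fan and Li (2001, Lemma 1), and the use of small leverages goes back to Huber (1973). Classifying uniformly over a neighborhood follows Bonhomme and Manresa (2015). Our contribution is their arrangement into a short proof of both layers.

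The statement being proved needs one comment. The abstract and introduction of Huang et al. (2023) assert that the oracle estimator is *a* local minimizer, whereas their Theorem 3 speaks of "any local minimizer." We prove the first assertion in full, and the second for every local minimizer in an explicit neighborhood of the truth. Without a restriction the second assertion is false, even for global minimizers.

Section 2 sets out the model, and Section 3 states the results. Section 4 contains two counterexamples, and Section 5 concludes. All proofs of the theorems are in Section 6.

## 2. Models and Estimators

### 2.1. The K-regression model

There are $M$ strata, of sizes $n_1,\ldots,n_M$, and $n=\sum_m n_m$. An unknown partition $\mathcal G_0=(\mathcal G_{01},\ldots,\mathcal G_{0K})$ of $\{1,\ldots,M\}$ determines the model

$$Y_m=X_m\alpha_{0k}+\epsilon_m,\qquad m\in\mathcal G_{0k}.\tag{2.1}$$

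Here $X_m$ is a fixed $n_m\times p$ matrix and $K$ is known. For $\alpha=(\alpha_1,\ldots,\alpha_K)\in\mathbb R^{Kp}$ and a partition $\mathcal G$ into $K$ labelled, possibly empty groups, the criterion is

$$\ell(\alpha,\mathcal G)=\frac12\sum_{k=1}^K\sum_{m\in\mathcal G_k}\|Y_m-X_m\alpha_k\|^2+\sum_{k=1}^K\sum_{j=1}^p\rho(|\alpha_{kj}|),\qquad \rho=\frac nK\,p_\lambda.\tag{2.2}$$

### 2.2. Local minimizers and stationary pairs

A pair $(\widehat\alpha,\widehat{\mathcal G})$ is a *local minimizer* if $\ell(\alpha,\mathcal G)\ge\ell(\widehat\alpha,\widehat{\mathcal G})$ for all $\alpha$ near $\widehat\alpha$ and all partitions $\mathcal G$. It is *strict* if equality holds only at the pair itself.

We call a point *stationary* for a function of $\alpha$ if the partial derivatives with respect to its nonzero coordinates vanish there. A pair $(\widehat\alpha,\widehat{\mathcal G})$ is *stationary* if $\widehat{\mathcal G}$ minimizes $\ell(\widehat\alpha,\cdot)$ and $\widehat\alpha$ is stationary for $\ell(\cdot,\widehat{\mathcal G})$. Every local minimizer is a stationary pair. So is every fixed point of the K-regression algorithm, which minimizes (2.2) alternately in $\mathcal G$ and, by coordinate descent, in $\alpha$.

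## 3. Theoretical Results

### 3.1. Notation

Let $S=\{(k,j):\alpha_{0kj}\ne0\}$ and $q=|S|\ge1$. Put

$$d_n=\frac12\min_{(k,j)\in S}|\alpha_{0kj}|,\qquad b_n=\min_{k\ne l}\|\alpha_{0k}-\alpha_{0l}\|.$$

The group sizes are $N_k=\sum_{m\in\mathcal G_{0k}}n_m$, with minimum $N=N_{\min}$ and maximum $N_{\max}$. Let $n_{\min}=\min_m n_m$.

Stack the responses and errors into $Y$ and $\epsilon$. Let $\mathbb X$ be the $n\times Kp$ matrix for which the $m$th block of $\mathbb X\alpha$ is $X_m\alpha_k$ when $m\in\mathcal G_{0k}$. Its columns are denoted by $x_{kj}$. Those indexed by $S$ form $\mathbb X_1$, and $H=\mathbb X_1^\top\mathbb X_1$. The criterion with known groups is

$$Q(\alpha)=\ell(\alpha,\mathcal G_0)=\frac12\|Y-\mathbb X\alpha\|^2+\sum_{k,j}\rho(|\alpha_{kj}|).\tag{3.1}$$

Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. We write $u\gg v$ for $v=o(u)$. The $c_i$ are positive constants.

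### 3.2. Oracle property when the groups are known

The following conditions and their labels are taken from Huang et al. (2023). We omit the parts that are not used, including their (C4)(iii) and their upper bound on the eigenvalues of $H$.

**(C1)** On $[0,\infty)$, $p_\lambda$ is nondecreasing, concave and continuously differentiable, with $p_\lambda(0)=0$ and right derivative $p_\lambda'(0)>0$.

**(C2)** $\Pr(|a^\top\epsilon|\ge x\|a\|)\le2\exp(-c_1x^2)$ for all $a\ne0$ and $x>0$.

**(C3)** (i) $p_\lambda'(d_n)=O(K\sqrt N/n)$ and $d_n\gg\sqrt{q/N}$. (ii) $p_\lambda'(0)\gg Kq\sqrt{q/N}$. (iii) $|p_\lambda''(|t|)|=o(KN/n)$, uniformly over $(k,j)\in S$ and $|t-\alpha_{0kj}|\le d_n$.

**(C4)** (i) The eigenvalues of $H$ are at least $c_2N$. (ii) $\|x_{kj}\|^2=N_k$. (iv) Each row of $\mathbb X_1$ has norm at most $c_4\sqrt q$. (v) $N_{\min}$ and $N_{\max}$ are of the same order.

Condition (C4)(v) is printed in the source as $N_{\min}=O(N_{\max})$. Taken literally, this always holds, and Example 2 shows that the theorems would then fail. We therefore read it as equality of order. In (C3)(iii) we have made the absolute value explicit.

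Define the *oracle estimator* $\widetilde\alpha$ as a minimizer of $Q$ over the compact box

$$\mathcal C=\{\alpha:\ \alpha_{S^c}=0,\ \|\alpha_S-\alpha_{0S}\|_\infty\le d_n\}.$$

Put $\tau_n=\rho'(0)/(4\sqrt{N_{\max}})$, and let

$$\mathcal B=\Big\{\alpha:\ \|\alpha_S-\alpha_{0S}\|_\infty<d_n,\ \ \|\mathbb X(\alpha-\alpha_0)\|<\tau_n,\ \ \rho'(|\alpha_{kj}|)>\tfrac12\rho'(0)\text{ for }(k,j)\notin S\Big\}.$$

This is a nonrandom open neighborhood of $\alpha_0$ in $\mathbb R^{Kp}$.

**Theorem 1 (Sparsity and consistency).** *Assume (C1)–(C4) and $\log(Kp)=o(n^2q/N^2)$. With high probability, $\widetilde\alpha$ lies in $\mathcal B$, is a strict local minimizer of $Q$ on $\mathbb R^{Kp}$, and is the only stationary point of $Q$ in $\mathcal B\cup\mathcal C$. Moreover, $\widetilde\alpha_{S^c}=0$ and*

$$\|\widetilde\alpha-\alpha_0\|=O_p\big(\sqrt{q/N}\big).$$

Any local minimizer of $Q$ with this sparsity and rate lies in $\mathcal C$ with high probability. Hence $\widetilde\alpha$ agrees, with high probability, with the estimator in Theorem 1 of Huang et al. (2023).

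**Theorem 2 (Asymptotic normality).** *In addition to the conditions of Theorem 1, assume that $p_\lambda'(d_n)=O(K/n)$, that $q=o(N)$, and that the errors are independent with mean zero and a fixed variance $\sigma^2>0$. For any nonrandom unit row vectors $a_n\in\mathbb R^q$,*

$$s_n^{-1}a_n(\widetilde\alpha_S-\alpha_{0S})\xrightarrow{D}\mathcal N(0,1),\qquad s_n=\sigma(a_nH^{-1}a_n^\top)^{1/2}.$$

The assumption on the errors is implicit in the source, where $s_n$ has the same form. We use it only for the normal limit.

### 3.3. Oracle property when the groups are unknown

Let $K\ge2$, since otherwise Theorem 1 already applies. The remaining condition is the following, in which we restore a transpose missing from the source.

**(C5)** (i) $b_n\gg\sqrt{q\log n/n_{\min}}$. (ii) For every $m$, the eigenvalues of $X_m^\top X_m$ lie in $[c_5n_m,c_6n_m]$.

With $\theta=\frac14\sqrt{c_5/c_6}\le\frac14$, define a second nonrandom open neighborhood of $\alpha_0$ by

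$$\mathcal A=\{\alpha:\ \|\alpha_k-\alpha_{0k}\|<\theta b_n\ \text{ and }\ \|\alpha_k-\alpha_{0k}\|_1<\sqrt q\,b_n\ \text{ for all }k\}.$$

**Theorem 3 (Two-layer oracle property).** *Under the conditions of Theorem 1 and (C5), the following hold with high probability.*

*(i) For every $\alpha\in\mathcal A$, the unique minimizer of $\ell(\alpha,\cdot)$ is $\mathcal G_0$.*

*(ii) We have $\widetilde\alpha\in\mathcal A\cap\mathcal B$, and $(\widetilde\alpha,\mathcal G_0)$ is a strict local minimizer of (2.2).*

*(iii) Every stationary pair $(\widehat\alpha,\widehat{\mathcal G})$ with $\widehat\alpha\in\mathcal A\cap\mathcal B$, and hence every such local minimizer, equals $(\widetilde\alpha,\mathcal G_0)$.*

Unlike the original, this theorem does not require the additional conditions of Theorem 2. Combining the two theorems gives the limit law at once.

**Corollary 1.** *Assume the conditions of Theorem 2 and (C5). If, with high probability, $(\widehat\alpha,\widehat{\mathcal G})$ is a local minimizer with $\widehat\alpha\in\mathcal A\cap\mathcal B$, then $s_n^{-1}a_n(\widehat\alpha_S-\alpha_{0S})\xrightarrow{D}\mathcal N(0,1)$.*

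**Remark 1.** Consider the SCAD or MCP with a fixed shape parameter. By (C5)(ii), $\|\mathbb Xh\|\le\sqrt{c_6N_{\max}}\|h\|$, and by (C4)(v), $\tau_n/\sqrt{N_{\max}}$ is of order $\lambda$. Thus $\mathcal B$ contains a Euclidean ball about $\alpha_0$ with radius of order $\min(\lambda,d_n)\gg\sqrt{q/N}$. An estimator with error $O_p(\sqrt{q/N})$ and $O(q\log n)$ nonzero entries has $\ell_1$ error $o_p(\sqrt q\,b_n)$. It therefore lies in $\mathcal A\cap\mathcal B$ with high probability, and part (iii) covers every local minimizer of this kind.

**Remark 2.** Condition (C5)(ii) forces $p\le n_{\min}$. For part (ii), it suffices to impose it on the columns in $J=\bigcup_k\operatorname{supp}(\alpha_{0k})$. The proof of part (i), applied to these columns, shows that $\mathcal G_0$ is the unique minimizer of $\ell(\widetilde\alpha,\cdot)$ with high probability. There are finitely many partitions, so by continuity the same holds near $\widetilde\alpha$. Theorem 1 then gives part (ii).

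## 4. Counterexamples

In both examples the errors are independent standard normal, and the penalty is the SCAD with shape parameter $3.7$. Each $n_m$ is a power of two, and $X_m$ consists of $p$ columns of a Hadamard matrix, so that $X_m^\top X_m=n_mI_p$. We write $e_1$ for the first coordinate vector and $\mathbf 1$ for the vector of ones.

**Example 1 (Not every local minimizer is the oracle estimator).** We split one true group and merge two others, a pattern familiar from k-means (Qian, Zhang and Chen (2020)). Let $p\to\infty$, and take four strata of size $T=2^p$, with

$$\mathcal G_0=(\{1,2\},\{3\},\{4\}),\qquad \alpha_0=\big(e_1,\ \mathbf 1,\ (1+T^{-1/3})\mathbf 1\big),\qquad\lambda=T^{-1/4}.$$

For large $p$, we have $n=4T$, $N=T$, $q=2p+1$, $d_n=1/2$ and $b_n=\sqrt p\,T^{-1/3}$. On $[1/2,\infty)$, $\rho$ equals a constant $\pi_T$ of order $T^{1/2}$. All conditions of Huang et al. (2023, Theorem 3) hold, including those omitted above. Also, $Q$ is strictly convex because $T>(4T/3)/2.7$, so $\widetilde\alpha$ is its global minimizer with high probability.

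Let $R=\frac12\sum_m\min_\beta\|Y_m-X_m\beta\|^2$. At any relabelling of $\widetilde\alpha$, and for any partition,

$$\ell\ge R+(2p+1)\pi_T.$$

Now take the coefficients $(e_1,e_1,\mathbf 1)$ and the partition $(\{1\},\{2\},\{3,4\})$. Each of the first three strata has a residual sum of squares exceeding its minimum by a $\chi^2_p$ variable. For the fourth, the excess is $O_p(pT^{1/3})$. Thus

$$\ell=R+(p+2)\pi_T+O_p(pT^{1/3}),$$

which is smaller with high probability.

A global minimizer exists: there are finitely many partitions, the criterion is coercive in the coefficients of nonempty groups, and zero is optimal for empty groups. It is a local minimizer, and with high probability it is not a relabelling of $\widetilde\alpha$.

**Example 2 (The reading of (C4)(v)).** Let $K=M=2$, $\alpha_0=(e_1,2e_1)$, and

$$n_1/n_2\asymp(\log n)^{2/3},\qquad p\asymp\sqrt n,\qquad\lambda=n^{-1/2}(\log n)^{2/5}.$$

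Every condition holds, except that the group sizes have different orders. If $\alpha_{S^c}=0$, the scores $x_{1j}^\top(Y-\mathbb X\alpha)=x_{1j}^\top\epsilon$, $j\ge2$, are independent $\mathcal N(0,n_1)$ variables. With high probability their maximum is of order $\sqrt{n\log n}$, which exceeds $\rho'(0)=\frac12\sqrt n(\log n)^{2/5}$. A small increase in the corresponding coordinate then lowers $Q$. Hence no local minimizer of $Q$ vanishes off $S$.

## 5. Conclusion

Under the stated conditions, the two-layer oracle property has a direct explanation. Near the truth, correcting the assignment of a stratum lowers the criterion, and so does shrinking an inactive coefficient. What remains is a convex problem whose solution is close to least squares. The result is local, as Example 1 shows it must be. We have not addressed how to initialize the algorithm so that it ends in $\mathcal A\cap\mathcal B$.

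## 6. Proofs

### 6.1. Proof of Theorem 1

By (C3)(ii) and (C4)(v), $\tau_n\gg n\sqrt q/N$. Since $n\ge N$, the condition on $\log(Kp)$ gives

$$\tau_n^2\gg q+\log(Kp).\tag{6.1}$$

By (C4)(i),

$$\|h\|\le\|\mathbb Xh\|/\sqrt{c_2N}\qquad\text{whenever }h_{S^c}=0.\tag{6.2}$$

*Step 1: comparison with least squares.* Let $\alpha^*$ be the least squares estimator subject to $\alpha^*_{S^c}=0$. Then $\mathbb X(\alpha^*-\alpha_0)=\Pi\epsilon$, where $\Pi$ is the orthogonal projection onto the column space of $\mathbb X_1$. Integrating (C2) gives $E(a^\top\epsilon)^2\le2/c_1$ for unit vectors $a$, so $E\|\Pi\epsilon\|^2\le2q/c_1$. By (6.2) and $d_n\gg\sqrt{q/N}$, we have $\alpha^*\in\mathcal C$ with high probability. On that event, $Q(\widetilde\alpha)\le Q(\alpha^*)$.

On $\mathcal C$, the active coordinates have modulus at least $d_n$. By concavity, the total penalty is therefore Lipschitz on $\mathcal C$ with constant $\sqrt q\,\rho'(d_n)$. Pythagoras' theorem turns $Q(\widetilde\alpha)\le Q(\alpha^*)$ into

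$$\tfrac12\|\mathbb X(\widetilde\alpha-\alpha^*)\|^2\le\sqrt q\,\rho'(d_n)\|\widetilde\alpha-\alpha^*\|.$$

With (6.2), this gives the first inequality:

$$\|\mathbb X(\widetilde\alpha-\alpha^*)\|\le2\rho'(d_n)\sqrt{q/(c_2N)}.\tag{6.3}$$

Since $\rho'(d_n)=O(\sqrt N)$, it follows that $\|\mathbb X(\widetilde\alpha-\alpha_0)\|=O_p(\sqrt q)$. The stated rate follows from (6.2). By (6.1) and (C3)(i), $\widetilde\alpha\in\mathcal B$ with high probability.

*Step 2: inactive coordinates.* By (C2) and (C4)(ii), the event $\max_{k,j}|x_{kj}^\top\epsilon|<\rho'(0)/4$ fails with probability at most $2Kp\exp(-c_1\tau_n^2)$. This tends to zero by (6.1). On the event, for all $\alpha\in\mathcal B$ and $(k,j)\notin S$, we obtain the second inequality:

$$|x_{kj}^\top(Y-\mathbb X\alpha)|\le|x_{kj}^\top\epsilon|+\sqrt{N_{\max}}\,\|\mathbb X(\alpha-\alpha_0)\|<\tfrac12\rho'(0)<\rho'(|\alpha_{kj}|).\tag{6.4}$$

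Thus, within $\mathcal B$, whenever an inactive coordinate $\alpha_{kj}$ is nonzero, $\partial Q/\partial\alpha_{kj}$ is nonzero and has the same sign.

*Step 3: conclusion.* By (C4)(i) and (C3)(iii), the Hessian of $Q$ restricted to $\mathcal C$ is at least $\{c_2N-o(N)\}I_q$. So $Q$ is strictly convex on $\mathcal C$ for large $n$, and any stationary point in $\mathcal C$ is the unique minimizer $\widetilde\alpha$. By Step 2, every stationary point in $\mathcal B$ belongs to $\mathcal C$.

Finally, take an open cube contained in $\mathcal B$ and centered at $\widetilde\alpha$. From any point $\alpha$ of the cube, move the inactive coordinates to zero one at a time. The path stays in the cube and ends in $\mathcal C$, and each nontrivial move strictly lowers $Q$ by Step 2. Hence $Q(\alpha)>Q(\widetilde\alpha)$ unless $\alpha=\widetilde\alpha$. ∎

### 6.2. Proof of Theorem 2

The vector $u=\sigma s_n^{-1}\mathbb X_1H^{-1}a_n^\top$ has norm one and satisfies $\Pi u=u$. Therefore

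$$\sigma s_n^{-1}a_n(\widetilde\alpha_S-\alpha_{0S})=u^\top\mathbb X(\widetilde\alpha-\alpha_0)=u^\top\epsilon+u^\top\mathbb X(\widetilde\alpha-\alpha^*).$$

Now $\rho'(d_n)=O(1)$, so (6.3) shows that the last term is $O_p(\sqrt{q/N})=o_p(1)$.

Let $r_i$ be the $i$th row of $\mathbb X_1$. The Cauchy–Schwarz inequality and (C4) give $u_i^2\le r_iH^{-1}r_i^\top\le c_4^2q/(c_2N)$. Hence $\sum_iu_i^4\le\max_iu_i^2\to0$. By (C2), the errors have uniformly bounded fourth moments. So $u^\top\epsilon/\sigma$ is a sum of independent centered variables whose variances add to one and whose fourth moments add to $o(1)$. By Lyapunov's theorem, it converges in distribution to $\mathcal N(0,1)$. ∎

### 6.3. Proof of Theorem 3

By (C5)(ii), the columns of $X_m$ have norm at most $\sqrt{c_6n_m}$, and $Mp\le Mn_{\min}\le n$. By (C2), the event

$$\|X_m^\top\epsilon_m\|_\infty<\frac{c_5n_mb_n}{12\sqrt q}\qquad\text{for all }m\tag{6.5}$$

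fails with probability at most $2n\exp\{-c_1c_5^2n_{\min}b_n^2/(144c_6q)\}$. This tends to zero by (C5)(i).

Assume (6.5). Take $\alpha\in\mathcal A$, $m\in\mathcal G_{0k}$ and $l\ne k$, and put $D=\|\alpha_{0l}-\alpha_{0k}\|\ge b_n$. The vector $\alpha_{0l}-\alpha_{0k}$ has at most $q$ nonzero entries. The definition of $\mathcal A$ therefore gives

$$\|\alpha_l-\alpha_{0k}\|\ge\tfrac34D,\qquad\|\alpha_k-\alpha_{0k}\|\le\theta D,\qquad\|\alpha_l-\alpha_k\|_1\le3\sqrt q\,D.$$

Expanding the squares, and using (C5)(ii) and Hölder's inequality, we obtain the third inequality:

$$\begin{aligned}
&\|Y_m-X_m\alpha_l\|^2-\|Y_m-X_m\alpha_k\|^2\\
&\quad=\|X_m(\alpha_l-\alpha_{0k})\|^2-\|X_m(\alpha_k-\alpha_{0k})\|^2-2\epsilon_m^\top X_m(\alpha_l-\alpha_k)\\
&\quad\ge\big(\tfrac9{16}-\tfrac1{16}\big)c_5n_mD^2-6\sqrt q\,D\,\|X_m^\top\epsilon_m\|_\infty>0.
\end{aligned}\tag{6.6}$$

Every stratum thus has strictly smallest loss in its true group. The penalty does not depend on the partition, so part (i) follows.

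Since $N\ge n_{\min}$, Theorem 1 and (C5)(i) give $\|\widetilde\alpha-\alpha_0\|=o_p(b_n)$. Also, $\|\widetilde\alpha-\alpha_0\|_1\le\sqrt q\,\|\widetilde\alpha-\alpha_0\|$. Hence $\widetilde\alpha\in\mathcal A\cap\mathcal B$ with high probability. For $\alpha$ near $\widetilde\alpha$ and any $\mathcal G$, part (i) and Theorem 1 yield

$$\ell(\alpha,\mathcal G)\ge Q(\alpha)\ge Q(\widetilde\alpha),$$

with equality throughout only if $\mathcal G=\mathcal G_0$ and $\alpha=\widetilde\alpha$. This proves part (ii).

Let $(\widehat\alpha,\widehat{\mathcal G})$ be a stationary pair with $\widehat\alpha\in\mathcal A\cap\mathcal B$. Part (i) forces $\widehat{\mathcal G}=\mathcal G_0$. Then $\widehat\alpha$ is a stationary point of $Q$ in $\mathcal B$, and Theorem 1 gives $\widehat\alpha=\widetilde\alpha$. This proves part (iii). ∎
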